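# Universal Sequential Classification on General Alphabets: A Sharp Oracle Inequality and the Minimax Redundancy

Claude

*Autonomous unpublished manuscript*

**Abstract**—A decision maker must determine which of two unknown distributions generates a testing stream, while receiving a training stream from each of them. For finite alphabets, Hsu, Li and Wang showed that the best error exponents are Rényi divergences when the expected stopping time must be at most $n$ for all distributions. We strengthen this limit theorem to a non-asymptotic bound for arbitrary distributions on a standard Borel space. Given any countable dictionary of uniformly bounded candidate log-likelihood ratios, we construct a test that meets the stopping-time constraint and competes with every candidate. The bound on its log error probability has leading constant one, and the remainder is of the order of the candidate's code length plus $\log n$. No candidate needs to be correct. There is no $\sqrt n$ term, whereas the type-based test provably loses more than any multiple of $\sqrt n$. Consequently, the Rényi exponents are achievable simultaneously for all pairs of distributions. For $s$-Hölder log-likelihood ratios on $[0,1]^d$, we show that the minimax second-order term has exact order $n^{d/(2s+d)}$ and is attained without knowing $s$. Under a universal bound $\beta$ on the error probabilities, the corresponding order is $(\log(1/\beta))^{d/(2s+d)}$.

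## I. INTRODUCTION

When the two distributions in a binary hypothesis test are known, Wald's sequential probability ratio test (SPRT) [1] has two advantages over fixed-length tests. It attains both KL-divergence error exponents at once. It also approaches them quickly: with expected length $n$, its log error probabilities differ from their linear terms only by constants [2], while a fixed-length test with one small constant error probability loses a term of order $\sqrt n$.

In classification, the distributions are seen only through training samples. This model was studied by Gutman [3], and by Haghifam *et al.* [4] with a sequential testing stream. The work closest to ours is that of Hsu, Li and Wang [5], in which all streams are sequential and $\alpha$ training samples per class arrive for each testing sample. They showed that the first advantage survives on finite alphabets. Under a universal bound on the expected stopping time, the optimal exponents are Rényi divergences of order $\frac{\alpha}{1+\alpha}$. Under a universal bound on the error probabilities, they are generalized Jensen-Shannon (GJS) divergences.

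These first-order, finite-alphabet results have been extended to semi-sequential setups [6], outlier detection [7] and sequence matching [8]. For continuous data, sequential tests based on kernels [9] and on trained classifiers [10] are available, with guarantees stated through a kernel distance or a classifier gap. The related two-sample problem is better understood. Zhu *et al.* [11] found its optimal fixed-length exponent on Polish spaces, and Harsha *et al.* [12] studied its second-order term on finite alphabets. Ramdas [13] attained the weighted Jensen-Shannon rate to first order by betting; see also the general theory in [14].

However, these works do not tell us whether the second advantage of the SPRT survives when the distributions are arbitrary and unknown. The difficulty is that a universal test must rule out many candidate likelihood ratios. Each has its own crossing time with fluctuations of order $\sqrt n$, and waiting for the last of them appears to waste that many samples.

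We show that this loss can be avoided. Firstly, under expected-stopping-time universality, we propose the Sequential Dictionary Matching Test (SDMT). To accept a hypothesis it uses both training sequences, including that of the rejected class. Theorem 1 gives a sharp oracle inequality for it, with no assumption on the distributions. This extends the Rényi exponents to every standard Borel alphabet. Together with a matching converse, it also determines the minimax second-order term over Hölder classes (Theorem 2).

Secondly, under error-probability universality, we determine the minimax second-order term of the expected stopping time over the same classes (Theorem 3). Here a standard mixture construction suffices, and the main point is the converse.

Finally, we compare SDMT with the test of [5]. On a finite alphabet, the second-order loss of the latter exceeds every multiple of $\sqrt n$, while that of SDMT is $O(\log n)$ for likelihood ratios in any given bounded range.

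*Notation:* Logarithms are natural. We write $Pf=\int f\,dP$, and $\|f\|_\infty$ for the supremum norm. The empirical distribution of $x^m=(x_1,\dots,x_m)$ is $\Pi_{x^m}$. Throughout, $\gamma=\frac{\alpha}{1+\alpha}$ and $\bar\gamma=1-\gamma$, so that $\gamma=\alpha\bar\gamma$. Positive constants $c,C$ may change from line to line.

## II. PROBLEM FORMULATION

Let $\mathcal X$ be a standard Borel space, and let $P_0\ne P_1$ be unknown distributions on it. We assume nothing about their supports or densities. Three independent i.i.d. sequences are observed. The training sequences $\{T_{0,i}\}$ and $\{T_{1,i}\}$ have laws $P_0$ and $P_1$. The testing sequence $\{X_i\}$ has law $P_\theta$ under hypothesis $\mathcal H_\theta$, and the joint law is then denoted by $\mathbb P_\theta$. Fix $\alpha>0$, and let $N_k=\lceil\alpha k\rceil$ and $\mathcal F_k=\sigma(X^k,T_0^{N_k},T_1^{N_k})$.

*Definition 1 (Test):* A test $\Phi=(\tau,\delta)$ consists of a stopping time $\tau$ of $\{\mathcal F_k\}$ and an $\mathcal F_\tau$-measurable decision $\delta\in\{0,1\}$. Its error probabilities are $\pi_\theta=\mathbb P_\theta\{\tau<\infty,\ \delta\neq\theta\}$.

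We use the two constraints of [5], now imposed over all distinct pairs on $\mathcal X$.

*1) Universality Constraint on the Expected Stopping Time:*
$$\mathbb E_\theta[\tau]\le n\quad\text{for }\theta=0,1\text{ and all }P_0\ne P_1.\tag{1}$$
A family $\{\Phi_n\}$ satisfying (1) has exponents $e_\theta=\liminf_{n\to\infty}\frac1n\log\frac1{\pi_\theta}$. It is *consistent* if both error probabilities vanish for every distinct pair.

*2) Universality Constraint on the Error Probability:*
$$\pi_\theta\le\beta\quad\text{for }\theta=0,1\text{ and all }P_0\ne P_1.\tag{2}$$
A family $\{\Phi_\beta\}$ satisfying (2) has exponents $\tilde e_\theta=\liminf_{\beta\to0}\log(1/\beta)/\mathbb E_\theta[\tau]$.

## III. PRELIMINARIES

### A. Finite-Alphabet Exponents and Redundancy

*Definition 2 (Divergences):* Let $P,Q$ have densities $p,q$ with respect to a common measure, and let $M=\bar\gamma P+\gamma Q$. Then
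$$\mathrm D_\gamma(Q\|P)=-(1+\alpha)\log\int q^\gamma p^{\bar\gamma},\qquad \mathrm{GJS}(Q,P,\alpha)=\alpha \mathrm D(Q\|M)+\mathrm D(P\|M).$$

We abbreviate $R_\theta^*=\mathrm D_\gamma(P_{1-\theta}\|P_\theta)$ and $G^*_\theta=\mathrm{GJS}(P_{1-\theta},P_\theta,\alpha)$. For finite $\mathcal X$ and full supports, Theorems 1 and 2 of [5] state that the optimal exponents are $e_\theta=R^*_\theta$ and $\tilde e_\theta=G_\theta^*$. The former are attained by their Sequential Type Matching Test (STMT). We measure the distance from these limits as follows.

*Definition 3 (Redundancy):* At a given pair, the redundancies of a test under (1) and (2) are, respectively,
$$r(\Phi)=\max_\theta\{nR^*_\theta+\log\pi_\theta\},\qquad \tilde r(\Phi)=\max_\theta\{G_\theta^*\,\mathbb E_\theta[\tau]-\log(1/\beta)\}.$$

### B. Dictionaries and Variational Forms

For a bounded measurable $f$, viewed as a guess of $\log\frac{dP_{1-\theta}}{dP_\theta}$, let $a_f=(\bar\gamma+\gamma e^f)^{-1}$, $b_f=e^fa_f$, and
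$$R_\theta(f)=-\log P_\theta e^{\gamma f}-\alpha\log P_{1-\theta}e^{-\bar\gamma f},\qquad G_\theta(f)=P_\theta\log a_f+\alpha P_{1-\theta}\log b_f .$$
These are the known variational objectives of the two divergences [15], [16].

*Definition 4 (Dictionary):* A dictionary is a nonempty countable set $\mathcal D$ of bounded measurable functions, with code lengths $L(f)$ satisfying $\sum_{f\in\mathcal D}e^{-L(f)}\le1$. It is *$B$-bounded* if $\|f\|_\infty\le B$ for all $f\in\mathcal D$.

*Definition 5 (Hölder Class):* Let $\mathcal X=[0,1]^d$ with the $\ell_\infty$ distance, $s>0$ and $q=\lceil s\rceil-1$. Let $\|h\|_s$ be the maximum of the supremum norms of the partial derivatives of $h$ of orders $0,\dots,q$ and the $(s-q)$-Hölder constants of those of order $q$. Fix $B,\Delta>0$ and put $\mathcal B_s=\{h:\|h\|_s\le B\}$. The class $\mathcal C_s$ consists of all pairs with $\log\frac{dP_1}{dP_0}\in\mathcal B_s$ and total variation distance at least $\Delta$.

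Only the likelihood ratio is required to be smooth, and $P_0$ may be singular.

*Proposition 1:*

(i) There is a dictionary $\mathcal D_\infty$ containing $0$ and depending only on $\mathcal X$ such that, for all pairs, $\sup_{\mathcal D_\infty}R_\theta(f)=R_\theta^*$ and $\sup_{\mathcal D_\infty}G_\theta(f)=G^*_\theta$.

(ii) If $h=\log\frac{dP_{1-\theta}}{dP_\theta}$ is bounded, then $R_\theta^*-R_\theta(f)$ and $G^*_\theta-G_\theta(f)$ are at most $(1+\alpha)\|f-h\|_\infty^2$.

(iii) On $[0,1]^d$ there is a $B$-bounded dictionary $\mathcal D_B$ with the following property. For every $s>0$, $h\in\mathcal B_s$ and $\epsilon\in(0,1]$, some $f\in\mathcal D_B$ has $\|f-h\|_\infty\le\epsilon$ and $L(f)\le C\epsilon^{-d/s}$, where $C=C(s,d,B)$.

The proof, in Appendix A, uses standard arguments.

## IV. MAIN RESULTS

We present one test for each constraint. Converses are proved in Section V, and achievability in Appendices B and C.

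### A. Expected-Stopping-Time Universality

Fix a $B$-bounded dictionary. Let $m=\lfloor\min\{1,\alpha\}n/2\rfloor$, $\kappa=12(1+\alpha)^2e^{8B}$ and $\lambda(x)=-\log(1+e^{-x})$. Let $Y$ denote one training sequence and $Z$ the other. For $k\ge n/2$, define
$$W_k(f)=S_k(f)+(k-n)\hat R(f)-\kappa\frac{(k-n)^2}{m}\hat v(f)+\frac13\Gamma(f),\tag{3}$$
where
$$\begin{aligned}
S_k(f)&=\gamma\sum_{i\le k}f(X_i)-\bar\gamma\sum_{i\le\lfloor\alpha k\rfloor}f(Y_i),\\
\hat R(f)&=\log\Pi_{X^m}e^{-\gamma f}+\alpha\log\Pi_{Y^m}e^{\bar\gamma f},\\
\hat v(f)&=\mathrm{Var}_{\Pi_{X^m}}(f)+\mathrm{Var}_{\Pi_{Y^m}}(f),\\
\Lambda(f)&=\sum_{i\le m}\lambda\big(\gamma f(X_i)-\gamma f(Z_i)\big),\\
\Gamma(f)&=\sup_{g\in\mathcal D}\Big\{\Lambda\Big(\frac{f+g}2\Big)-\Lambda(f)-L(g)\Big\}.
\end{aligned}$$

*Definition 6 (Sequential Dictionary Matching Test):* Let $\rho\in(0,\frac12]$, $K_0$ and $n_0$ be the constants chosen in Appendix B; they depend only on $(\alpha,B)$. Say that $X$ *matches* $Y$ at step $k$ if
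$$|k-n|\le\rho n\quad\text{and}\quad W_k(f)\ge-K_0\big(L(f)+\log n\big)\ \text{ for all }f\in\mathcal D .$$
SDMT proceeds in rounds of $2n$ steps, each using only the samples received during that round. At the first step at which $X$ matches some $T_\vartheta$, it stops and declares $\vartheta$, breaking ties in favor of $0$. For $n<n_0$, it simply stops at time $1$ and declares $0$.

The test is well defined because $k\ge n/2$ consecutive steps supply at least $\lfloor\alpha k\rfloor\ge m$ samples of each training sequence.

To interpret (3), take $Y=T_1$. Under $\mathcal H_0$, the process $\exp(S_k(f)+kR_0(f))$ is a martingale up to rounding. Declaring $1$ when $S_k(f)+(k-n)R_0(f)$ reaches zero would therefore give an error probability of at most about $e^{-nR_0(f)}$. Under $\mathcal H_1$, the walk $S_k(f)$ has no drift, so this crossing takes about $n$ steps on average. The second and third terms of (3) replace the unknown $R_0(f)$ by an estimate and pay for doing so.

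The last term removes the cost of waiting for all $f$. It gives each candidate a bonus that is quadratic in its distance from one distinguished candidate, whereas the gap between their two walks is only linear in that distance. In effect, the test waits for a single walk.

*Theorem 1:* There is a constant $K=K(\alpha,B)$ such that the following holds for every $B$-bounded dictionary and every $n\ge2$. SDMT satisfies (1), and for all pairs $(P_0,P_1)$ and $\theta=0,1$,
$$\log\frac1{\pi_\theta}\ \ge\ \sup_{f\in\mathcal D}\Big\{nR_\theta(f)-K\big(L(f)+\log n\big)\Big\}.\tag{4}$$

The bound $B$ restricts only the dictionary. The true log-likelihood ratio may be unbounded or undefined.

*Corollary 1:* On every standard Borel alphabet, a single family satisfying (1) achieves $e_0\ge R_0^*$ and $e_1\ge R_1^*$ for all distinct pairs. Conversely, every consistent family satisfying (1) has $e_\theta\le R^*_\theta$ whenever $P_\theta$ is not a point mass.

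*Theorem 2:* Fix $\alpha,B,d,s$ and a sufficiently small $\Delta>0$. As $n\to\infty$,
$$\inf_{\Phi\text{ satisfying (1)}}\ \sup_{(P_0,P_1)\in\mathcal C_s}r(\Phi)=\Theta\big(n^{d/(2s+d)}\big).$$
SDMT with the dictionary $\mathcal D_B$ attains this order for all $s>0$ simultaneously.

*Remark 1 (The code-length term is necessary):* For a finite dictionary with equal code lengths, the remainder in (4) is $K(\log|\mathcal D|+\log n)$. Section V-A shows that a remainder $c\log|\mathcal D|$ is unavoidable for suitable dictionaries. Thus (4) has the best possible order in the range $\log n\le\log|\mathcal D|\le n$.

*Remark 2 (Benefit of a fluctuating stopping time):* Let $\mathcal X$ be finite, and take for $\mathcal D$ a grid of mesh $n^{-1/2}$ in $[-B,B]^{\mathcal X}$. Then (4) and Proposition 1(ii) give $r=O(|\mathcal X|\log n)$, uniformly over pairs with $|\log(P_1/P_0)|\le B$.

In contrast, consider any consistent family that stops by time $n$ with probability tending to one, as STMT does. Appendix D shows that it has $r/\sqrt n\to\infty$ at *every* distinct pair with bounded log-likelihood ratio. In particular, no such family attains the rate in Theorem 2 when $s\ge d/2$, however it quantizes the data.

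*Remark 3 (Limitations):* We have not optimized $K$, which grows quickly with $B$, and we make no claim of computational efficiency. Knowledge of $B$ can be dropped at the price of an arbitrarily slowly growing factor in the redundancy (Appendix B-3).

*Remark 4 (Origin of the tools):* Code-length penalties follow Barron and Cover [17]. Gaining a quadratic term by passing to a midpoint is an idea from model aggregation [18], [19]. Betting on the symmetry of a pair and on a bounded mean appears in [20] and [21], respectively. Restarting after an inconclusive round is borrowed from feedback coding [22]. The rate in Theorem 2 also appears as the minimax redundancy of universal coding over smooth densities [23].

### B. Error-Probability Universality

*Definition 7 (Sequential Dictionary Discriminating Test, SDDT):* Given any dictionary, let
$$\Sigma_{\vartheta,k}(f)=\sum_{i\le k}\log a_f(X_i)+\sum_{i\le N_k}\log b_f(T_{\vartheta,i}).$$
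SDDT stops at the first $k$ such that $\Sigma_{\vartheta,k}(f)\ge\log\frac1{\gamma\beta}+L(f)$ for some $\vartheta$ and $f$. It then declares $1-\vartheta$, breaking ties arbitrarily.

Here one successful candidate suffices for stopping, so the difficulty addressed by $\Gamma$ does not arise.

*Theorem 3:*

(i) SDDT satisfies (2). There is a constant $C_\alpha$, depending only on $\alpha$, such that for every $f\in\mathcal D$ with $G_\theta(f)>0$,
$$\mathbb E_\theta[\tau]\le\frac{\log(1/\beta)+L(f)+C_\alpha}{G_\theta(f)}.$$

(ii) With $\mathcal D_\infty$, SDDT achieves $\tilde e_\theta=G^*_\theta$ for all distinct pairs. No family satisfying (2) does better at any pair.

(iii) In the setting of Theorem 2, as $\beta\to0$,
$$\inf_{\Phi\text{ satisfying (2)}}\ \sup_{(P_0,P_1)\in\mathcal C_s}\tilde r(\Phi)=\Theta\big((\log(1/\beta))^{d/(2s+d)}\big).$$
A single SDDT attains (ii) and this order for all $s>0$.

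*Remark 5:* SDDT is an instance of the method of mixtures [24]. Part (ii) is the classification counterpart of the first-order results in [13], [14], and we claim no novelty for it.

## V. PROOF OF CONVERSE

For the first-order bounds we use the inequality of [5, Lemma 1]. Suppose the three sequences have marginals $(Q_X,Q_0,Q_1)$ under $\mathbb Q$ and $(Q'_X,Q'_0,Q'_1)$ under $\mathbb P$. If the right side below is finite, then for $\mathcal E\in\mathcal F_\tau$,
$$\mathbb Q(\mathcal E)\log\frac1{\mathbb P(\mathcal E)}-\log2\le\mathbb E_{\mathbb Q}[\tau]\,\mathrm D(Q_X\|Q_X')+\mathbb E_{\mathbb Q}[N_\tau]\sum_{\vartheta=0}^1\mathrm D(Q_\vartheta\|Q'_\vartheta).\tag{5}$$
This follows from data processing and Wald's identity, so it holds on any alphabet.

For the redundancy we need two further lemmas, proved in Appendix E. The first is a change of measure that loses no $\sqrt n$ term.

*Lemma 1:* Let $n\ge4$ be an integer and $I>0$. Suppose that $\mathbb Q\ll\mathbb P$ on each $\mathcal F_k$, with
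$$\log\frac{d\mathbb Q}{d\mathbb P}\Big|_{\mathcal F_k}\le kI+\xi_k+\zeta_k .$$
Assume that $\xi$ is a $\mathbb Q$-martingale with $\xi_0=0$ and increments bounded by $b$. Assume that $\zeta\ge0$ is adapted and $\mathbb E_{\mathbb Q}[\zeta_\sigma]\le z$ for all stopping times $\sigma\le2n$. If $\mathbb E_{\mathbb Q}[\tau]\le n$, $\mathcal E\in\mathcal F_\tau$ and $\mathbb Q(\mathcal E^c)\le1/n$, then
$$-\log\mathbb P(\mathcal E)\le nI+4z+C(I,b).$$

The second lemma provides a hypercube of alternatives, in the manner of Ingster [25]. For the redundancy bounds, let $P_0$ be uniform on $[0,1]^d$, and let $P_1$ and $V$ have densities proportional to $e^{Bx_1/2}$ and $e^{\gamma Bx_1/2}$. Both log-densities have Hölder norm at most $B/2$. Put
$$M=\bar\gamma P_0+\gamma P_1,\qquad R=\mathrm D_\gamma(P_1\|P_0),\qquad G=\mathrm{GJS}(P_1,P_0,\alpha).$$
We require $\Delta$ to be smaller than the total variation distances from $P_0$ to $P_1$ and to $V$. Constants below depend only on $(\alpha,B,d,s)$.

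*Lemma 2:* Let $j\in\mathbb N$, $J=j^d$ and $\epsilon\in(0,\frac12]$. There are functions $\varphi_\omega$, $\omega\in\{\pm1\}^J$, with $|\varphi_\omega|\le1$ and $\|\varphi_\omega\|_s\le Cj^s$, such that $dP_\omega=(1+\epsilon\varphi_\omega)\,dP_1$ defines distributions with the following properties.

(a) $\mathrm D_\gamma(P_\omega\|P_0)\ge R+c\epsilon^2$, $\ \mathrm{GJS}(P_\omega,P_0,\alpha)\ge G+c\epsilon^2$, and $P_\omega\log\frac{dP_1}{dM}=\mathrm D(P_1\|M)$.

(b) The process $\Xi_N=2^{-J}\sum_\omega\prod_{i\le N}(1+\epsilon\varphi_\omega(T_{1,i}))$ is a mean-one martingale when the $T_{1,i}$ are i.i.d. from $V$ or from $P_1$. If $N\epsilon^2\le J$, then
$$-\mathbb E_V[\log\Xi_N]\le CN^2\epsilon^4/J,\qquad\log\mathbb E_{P_1}[\Xi_N^2]\le CN^2\epsilon^4/J .$$

Given a large $t$, choose $j=\lceil t^{1/(2s+d)}\rceil$ and $\epsilon=\eta j^{-s}$, where $\eta>0$ is a small constant. The constants $c,C$ do not depend on $\eta$.

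The Hölder norm is submultiplicative up to a constant, so the power series of the logarithm gives $\|\log(1+\epsilon\varphi_\omega)\|_s\le C\eta\le B/2$. Hence $(P_0,P_\omega)\in\mathcal C_s$ for large $t$, and also $(P_0,V)\in\mathcal C_s$. Since $t\epsilon^2\le\eta^2J$, Lemma 2(b) applies to $N=N_{2n}$ for every $n\le t$, and
$$N^2\epsilon^4/J\le C\eta^2\,t\epsilon^2,\qquad t\epsilon^2\ge c\eta^2t^{d/(2s+d)}.\tag{6}$$
Let $\bar{\mathbb P}$ be the uniform mixture over $\omega$ of the laws under $\mathcal H_0$ with the pairs $(P_0,P_\omega)$.

### A. Under Expected-Stopping-Time Universality Constraint

*Theorem 2.* Take $t=n$. Let $\mathbb Q$ be the law under $\mathcal H_1$ with the pair $(P_0,V)$, and let $\mathcal E=\{\tau<\infty,\delta=1\}$. If $\mathbb Q(\mathcal E^c)>1/n$, the redundancy at $(P_0,V)$ is at least $n\mathrm D_\gamma(P_0\|V)-\log n\ge cn$, and we are done.

Otherwise, write
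$$\log\frac{d\mathbb Q}{d\bar{\mathbb P}}\Big|_{\mathcal F_k}=\sum_{i\le k}\log\frac{dV}{dP_0}(X_i)+\sum_{i\le N_k}\log\frac{dV}{dP_1}(T_{1,i})-\log\Xi_{N_k}.$$
The density of $V$ is proportional to $p_0^{\bar\gamma}p_1^\gamma$, so
$$\log\frac{dV}{dP_0}+\alpha\log\frac{dV}{dP_1}=\mathrm D_\gamma(P_1\|P_0)\qquad V\text{-a.s.}\tag{7}$$
The two sums therefore equal $kR+\xi_k+O(1)$, where $\xi$ is a $\mathbb Q$-martingale with bounded increments. Take $\zeta_k=C+\Xi_{N_k}-\log\Xi_{N_k}$, a nonnegative $\mathbb Q$-submartingale. By Lemma 2(b) and (6), Lemma 1 applies with $z=C+C\eta^2n\epsilon^2$.

Some $\omega$ has error probability at least $\bar{\mathbb P}(\mathcal E)$. By Lemma 2(a), the redundancy at $(P_0,P_\omega)$ is then at least
$$(c-C\eta^2)\,n\epsilon^2-C.\tag{8}$$
Fixing $\eta$ small and using (6) proves the lower bound.

*Remark 1.* Repeat this argument with $d=1$, any large $J\le n$, and $\epsilon^2=\eta^2J/n$. Let $\mathcal D$ consist of $\log\frac{dP_0}{dV}$ and the $2^J$ functions $\log\frac{dP_\omega}{dP_0}$. These functions are uniformly bounded. By (8), every test satisfying (1) has $\log(1/\pi_\theta)\le n\max_{\mathcal D}R_\theta(f)-cJ$ for some pair and some $\theta$.

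*Corollary 1.* Now let $(P_0,P_1)$ be any distinct pair such that $R_0^*<\infty$ and $P_0$ is not a point mass. Let $V$ have density proportional to $p_0^{\bar\gamma}p_1^\gamma$. By (7), $\mathrm D(V\|P_0)+\alpha\mathrm D(V\|P_1)=R_0^*$.

Slightly reweighting a set of $P_0$-measure in $(0,1)$ gives a distribution $P_0'\ne V$ with $\mathrm D(P'_0\|P_0)$ arbitrarily small. Apply (5) with $\mathbb P=\mathbb P_0$ and with $\mathbb Q$ the law under $\mathcal H_1$ for $(P_0',V)$. Consistency gives $\mathbb Q(\mathcal E)\to1$, so $e_0\le R_0^*+\alpha\mathrm D(P'_0\|P_0)$. The case $\theta=1$ is symmetric. ∎

### B. Under Error-Probability Universality Constraint

Let $\mathbb P$ be the law under $\mathcal H_1$ with the pair $(P_0,M)$, and let $\mathcal E=\{\tau<\infty,\delta=0\}$. By (2), $\mathbb P(\mathcal E)\le\beta$.

*Theorem 3(iii).* Take $t=\log(1/\beta)/G$ and $n=\max\{4,\lceil\max_\omega\mathbb E_\omega[\tau]\rceil\}$, where $\mathbb E_\omega$ refers to $\mathcal H_0$ with $(P_0,P_\omega)$. We claim that, for small $\beta$,
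$$n\ge t-C-C\eta^2t\epsilon^2 .\tag{9}$$
We may assume $n\le t$, so that $\bar{\mathbb P}(\mathcal E^c)\le\beta\le1/n$. Here
$$\log\frac{d\bar{\mathbb P}}{d\mathbb P}\Big|_{\mathcal F_k}=\sum_{i\le k}\log\frac{dP_0}{dM}(X_i)+\sum_{i\le N_k}\log\frac{dP_1}{dM}(T_{1,i})+\log\Xi_{N_k}.$$
By Lemma 2(a), the two sums equal $kG+\xi_k+O(1)$, where $\xi$ has bounded increments and is a martingale for every $\omega$. It is therefore a martingale under $\bar{\mathbb P}$.

Take $\zeta_k=C+\log(1+\Xi_{N_k})$. For a stopping time $\sigma\le2n$, a change of measure to $\mathcal H_0$ with the pair $(P_0,P_1)$ gives
$$\mathbb E_{\bar{\mathbb P}}[\Xi_{N_\sigma}]=\mathbb E_0[\Xi_{N_\sigma}^2]\le\mathbb E_{P_1}[\Xi^2_{N_{2n}}].$$
By Jensen's inequality, Lemma 2(b) and (6), we may take $z=C+C\eta^2t\epsilon^2$ in Lemma 1 with $\mathbb Q=\bar{\mathbb P}$. This proves (9).

Consequently, for some $\omega$ the redundancy is at least
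$$(G+c\epsilon^2)(t-C-C\eta^2t\epsilon^2)-Gt\ \ge\ (c-C\eta^2)\,t\epsilon^2-C,$$
and (6) completes the proof.

*Theorem 3(ii).* For an arbitrary distinct pair, $M=\bar\gamma P_0+\gamma P_1$ differs from $P_0$. If $\mathbb E_0[\tau]<\infty$, then (5) with $\mathbb Q=\mathbb P_0$ gives
$$(1-\beta)\log(1/\beta)-\log2\le G_0^*\,\mathbb E_0[\tau]+\mathrm D(P_1\|M).$$
Hence $\tilde e_0\le G_0^*$, and likewise $\tilde e_1\le G_1^*$. ∎

## REFERENCES

[1] A. Wald, "Sequential tests of statistical hypotheses," *Ann. Math. Statist.*, vol. 16, 1945.

[2] Y. Li and V. Y. F. Tan, "Second-order asymptotics of sequential hypothesis testing," *IEEE Trans. Inf. Theory*, vol. 66, 2020.

[3] M. Gutman, "Asymptotically optimal classification for multiple tests with empirically observed statistics," *IEEE Trans. Inf. Theory*, vol. 35, 1989.

[4] M. Haghifam, V. Y. F. Tan, and A. Khisti, "Sequential classification with empirically observed statistics," *IEEE Trans. Inf. Theory*, vol. 67, 2021.

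[5] C.-Y. Hsu, C.-F. Li, and I-H. Wang, "On universal sequential classification from sequentially observed empirical statistics," in *Proc. IEEE Inf. Theory Workshop*, 2022, and its extended version.

[6] C.-F. Li and I-H. Wang, "A unified study on sequentiality in universal classification with empirically observed statistics," arXiv:2401.16213.

[7] J. Diao and L. Zhou, "Sequential outlier hypothesis testing under universality constraints," arXiv:2404.14221.

[8] L. Zhou, Q. Wang, Y. Wei, and J. Wang, "Large deviations for sequential tests of statistical sequence matching," arXiv:2506.03976.

[9] L. Zhu and L. Zhou, "Exponentially consistent statistical classification of continuous sequences with distribution uncertainty," arXiv:2410.21799.

[10] C.-Y. Hsu and S. Shekhar, "Classifier-based nonparametric sequential hypothesis testing," arXiv:2603.20135.

[11] S. Zhu, B. Chen, Z. Chen, and P. Yang, "Asymptotically optimal one- and two-sample testing with kernels," arXiv:1908.10037.

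[12] K. V. Harsha, J. Ravi, and T. Koch, "Second-order asymptotics of two-sample tests," arXiv:2601.09196.

[13] A. Ramdas, "Log-optimal two-sample testing by betting," arXiv:2611.19062.

[14] R. Degenne and G. Serré, "The optimal rates of sequential testing and bandit identification," arXiv:2612.05673.

[15] J. Birrell, P. Dupuis, M. A. Katsoulakis, L. Rey-Bellet, and J. Wang, "Variational representations and neural network estimation of Rényi divergences," *SIAM J. Math. Data Sci.*, vol. 3, 2021.

[16] X. Nguyen, M. J. Wainwright, and M. I. Jordan, "Estimating divergence functionals and the likelihood ratio by convex risk minimization," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[17] A. R. Barron and T. M. Cover, "Minimum complexity density estimation," *IEEE Trans. Inf. Theory*, vol. 37, 1991.

[18] J.-Y. Audibert, "Progressive mixture rules are deviation suboptimal," in *Proc. NIPS*, 2007.

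[19] V. Kanade, P. Rebeschini, and T. Vaškevičius, "Exponential tail local Rademacher complexity risk bounds without the Bernstein condition," *J. Mach. Learn. Res.*, vol. 25, 2024.

[20] S. Shekhar and A. Ramdas, "Nonparametric two-sample testing by betting," *IEEE Trans. Inf. Theory*, vol. 70, 2024.

[21] I. Waudby-Smith and A. Ramdas, "Estimating means of bounded random variables by betting," *J. Roy. Statist. Soc. B*, vol. 86, 2024.

[22] H. Yamamoto and K. Itoh, "Asymptotic performance of a modified Schalkwijk-Barron scheme for channels with noiseless feedback," *IEEE Trans. Inf. Theory*, vol. 25, 1979.

[23] Y. Yang and A. Barron, "Information-theoretic determination of minimax rates of convergence," *Ann. Statist.*, vol. 27, 1999.

[24] H. Robbins, "Statistical methods related to the law of the iterated logarithm," *Ann. Math. Statist.*, vol. 41, 1970.

[25] Yu. I. Ingster and I. A. Suslina, *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

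[26] A. W. van der Vaart and J. A. Wellner, *Weak Convergence and Empirical Processes*. Springer, 1996.

## APPENDIX

### A. Proof of Proposition 1

Write $P=P_\theta$, $Q=P_{1-\theta}$, $M=\bar\gamma P+\gamma Q$ and $h=\log(q/p)\in[-\infty,\infty]$.

(i) Hölder's inequality gives $R_\theta(f)\le R_\theta^*$. Pointwise maximization subject to $\bar\gamma a_f+\gamma b_f=1$ gives $G_\theta(f)\le G^*_\theta$.

Let $h_i$ be $h$ clipped to $[-i,i]$. Splitting according to the sign of $h$, monotone and bounded convergence show that $Pe^{\gamma h_i}$ and $Qe^{-\bar\gamma h_i}$ both tend to $\int q^\gamma p^{\bar\gamma}$. Hence $R_\theta(h_i)\to R_\theta^*$, including when $R^*_\theta=\infty$. Moreover, $|\log a_{h_i}|\le|\log\frac{dP}{dM}|$ and $|\log b_{h_i}|\le|\log\frac{dQ}{dM}|$. Dominated convergence gives $G_\theta(h_i)\to G_\theta^*$.

Let $\mathcal D_\infty$ consist of the rational-valued simple functions over a countable algebra generating the Borel sets. Give its $l$-th member code length $l$. Each $h_i$ is an $L^1(P+Q)$-limit of members bounded by $i$, and both objectives are continuous along such sequences.

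(ii) Let $g=f-h$, and let $V$ have density proportional to $q^\gamma p^{\bar\gamma}$. Then
$$R_\theta^*-R_\theta(f)=\log Ve^{\gamma g}+\alpha\log Ve^{-\bar\gamma g}\le\tfrac\gamma2\|g\|_\infty^2$$
by Hoeffding's lemma, since the linear terms cancel. Next,
$$G_\theta(f)=\alpha Qf-(1+\alpha)M\log(\bar\gamma+\gamma e^f).$$
The first variation vanishes at $f=h$, and the second derivative of $x\mapsto\log(\bar\gamma+\gamma e^x)$ is at most $\frac14$. Thus $G_\theta^*-G_\theta(f)\le\frac{1+\alpha}8\|g\|_\infty^2$.

(iii) By the Kolmogorov–Tikhomirov bound [26, Theorem 2.7.1], an $\epsilon$-separated subset of $\mathcal B_s$ in the supremum norm has at most $\exp(C\epsilon^{-d/s})$ elements.

For integers $q\ge0$ and $i,H\ge1$, take the union of those balls $\mathcal B_s$, $q<s\le q+1$, whose $2^{-i}$-separated subsets all have size at most $e^H$. These balls are nested, so their union has the same property. It therefore contains a $2^{-i}$-net of size at most $e^H$. Give the members of this net code length $q+i+2H$.

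Let $\mathcal D_B$ be the union of all these nets, keeping the shortest length of each function. Then $\sum_f e^{-L(f)}\le\sum_{q,i,H}e^{-q-i-H}\le1$. Given $s$ and $\epsilon$, choose the smallest $i\ge1$ with $2^{-i}\le\epsilon$ and $H=\lceil C2^{id/s}\rceil$. ∎

### B. Achievability with Expected-Stopping-Time Universality

In parts 1) and 2), constants depend only on $(\alpha,B)$, and $n\ge n_0$ is large enough that $m\ge\min\{1,\alpha\}n/4$. Write $\ell(f)=L(f)+\log n$. Each part requires $\rho$ to be sufficiently small. We fix $\rho$ first, and then $K_0$ and $n_0$.

#### 1) Expected-Stopping-Time Universality

*Lemma 3:* Suppose $X$ and $Y$ have a common marginal $Q$, and $Z$ has any marginal. There is a random time $\sigma\le2n$ with $\mathbb E[\sigma]\le n-1$ such that, with probability at least $1-n^{-2}$, $X$ matches $Y$ at step $\sigma$.

*Proof:*

*Step 1: A distinguished candidate.* Let $f^*$ maximize $\mathbb E[\Lambda(f)]-2L(f)$ over $\mathcal D$. A maximizer exists because $\Lambda$ is bounded and each sublevel set of $L$ is finite. Note that $f^*$ is deterministic. For $f\in\mathcal D$, put $g=f-f^*$ and
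$$v=\mathrm{Var}_Q(f),\qquad v^*=\mathrm{Var}_Q(f^*),\qquad u=\mathbb E\big[(g(X_1)-g(Z_1))^2\big].$$
By independence, $u\ge\mathrm{Var}_Q(g)$. Hence $\sqrt v\le\sqrt{v^*}+\sqrt u$.

On $[-2B,2B]$ we have $\lambda''\le-c$. Therefore
$$\mathbb E\Big[\Lambda\Big(\frac{f+f^*}2\Big)-\Lambda(f)\Big]\ge\frac12\mathbb E[\Lambda(f^*)-\Lambda(f)]+cnu\ge L(f^*)-L(f)+cnu.\tag{10}$$

Let $I(f)=\log Qe^{-\gamma f}+\alpha\log Qe^{\bar\gamma f}$ and $I^*=I(f^*)$. We claim that
$$cv^*\le I^*\le2B,\qquad|I(f)-I^*|\le C\big(\sqrt{uv^*}+u\big).\tag{11}$$
The bound $I^*\le2B$ is immediate. For the others, note that $I$ is unchanged by adding constants, so we may center $f$ and $f^*$ under $Q$. With $\chi(x)=e^x-1-x\ge0$, we then have
$$I(f)=\log\big(1+Q\chi(-\gamma f)\big)+\alpha\log\big(1+Q\chi(\bar\gamma f)\big).$$
On $[-2B,2B]$, we have $\chi(x)\ge cx^2$ and $|\chi(x)-\chi(x')|\le C|x-x'|(|x|+|x'|)$. These facts and the Cauchy–Schwarz inequality give (11).

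*Step 2: A good event.* We use Bernstein's inequality in the following form. A sum of independent centered variables bounded by $b$, with total variance $\nu$, exceeds $\sqrt{2\nu x}+bx$ in absolute value with probability at most $2e^{-x}$.

For each $f$, apply it with $x=L(f)+4\log n$ to the following $2n+5$ sums, after centering:

- $S_k(g)$ for $k\le2n$, whose means have absolute value at most $2B$;
- $\Lambda(\frac{f+f^*}2)-\Lambda(f)$;
- the sums over $i\le m$ of $e^{-\gamma f(X_i)}$, $e^{\bar\gamma f(Y_i)}$, $(f(X_i)-Qf)^2$ and $(f(Y_i)-Qf)^2$.

The variances are at most $Cnu$ in the first two items, using $|\lambda'|\le1$, and at most $Cnv$ in the third. Also apply the inequality with $x=4\log n$ to $S_k(f^*)$ for $k\le2n$.

The total failure probability is at most $2(4n+5)n^{-4}\le n^{-2}$. On the complementary event $\mathcal G$, for all $f$ and all $k\le2n$, with $\ell=\ell(f)$,
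$$\begin{aligned}
|S_k(f)-S_k(f^*)|&\le C(\sqrt{nu\ell}+\ell), & \Gamma(f)&\ge cnu-C(\sqrt{nu\ell}+\ell),\\
n|\hat R(f)-I(f)|&\le C(\sqrt{nv\ell}+\ell), & n\hat v(f)&\le C(nv+\ell),
\end{aligned}\tag{12}$$
and
$$|S_k(f^*)|\le C\big(\sqrt{nv^*\log n}+\log n\big).\tag{13}$$
For the bound on $\Gamma(f)$, we chose $f^*$ in the supremum and used (10), which cancels the penalty $L(f^*)$.

*Step 3: Reduction to one walk.* Let $U_k=S_k(f^*)+(k-n)I^*$, and suppose $z=|k-n|/n\le\rho$. Substituting (11) and (12) into (3) gives, on $\mathcal G$,
$$W_k(f)-U_k\ge cnu-C\Big(\sqrt{nu\ell}+\ell+z\sqrt{nv\ell}+zn\sqrt{uv^*}+znu+z^2nv\Big),$$
where $c,C$ do not depend on $\rho$.

Use $z\sqrt{nv\ell}\le z^2nv+\ell$ and $v\le2v^*+2u$. By the AM–GM inequality, each of $C\sqrt{nu\ell}$ and $Czn\sqrt{uv^*}$ is at most $\frac c4nu+C'(\ell+z^2nv^*)$. The remaining negative multiples of $nu$ total at most $C'\rho\,nu$, which is at most $\frac c2nu$ for small $\rho$. Hence, on $\mathcal G$, simultaneously for all $f$,
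$$W_k(f)\ge U_k-C\Big(\ell(f)+\frac{(k-n)^2v^*}n\Big)\qquad\text{if }|k-n|\le\rho n.\tag{14}$$

*Step 4: Choice of $\sigma$.* Let $C_2\ge1$ be the constant specified below.

If $nv^*\le C_2\log n$, take $\sigma=n-1$. By (11) and (13), $U_\sigma\ge-C\log n$ on $\mathcal G$. Then (14) gives a match at step $\sigma$ when $K_0$ is large.

If $nv^*>C_2\log n$, let $\sigma=\min\{2n,\ \inf\{k\ge1:U_k\ge-7B\}\}$. The increments of $U$ are at most $4B$, and $U_0=-nI^*<-7B$ for large $n$. Thus $U_\sigma\le-3B$ on every sample path. By optional stopping,
$$\mathbb E[S_\sigma(f^*)]=\bar\gamma\,\mathbb E\big[\alpha\sigma-\lfloor\alpha\sigma\rfloor\big]\,Qf^*\ge-B .$$
It follows that $I^*(\mathbb E[\sigma]-n)\le-2B\le-I^*$. Since $I^*>0$, we obtain $\mathbb E[\sigma]\le n-1$.

It remains to locate $\sigma$ on $\mathcal G$. Put $w=C_1\sqrt{(n\log n)/v^*}$. Since $nv^*>\log n$, by (11) and (13) we can choose $C_1\ge1$, independently of $C_2$, so that $w\ge1$ and, on $\mathcal G$,
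$$wI^*>|S_k(f^*)|+7B\qquad\text{for all }k\le2n.$$
Now set $C_2=(2C_1/\rho)^2$, which ensures $2w\le\rho n$. On $\mathcal G$, we have $U_k<-7B$ for $k\le n-w$ and $U_k>0$ for $n+w\le k\le2n$. Therefore
$$|\sigma-n|\le2w\le\rho n,\qquad U_\sigma\ge-7B,\qquad(\sigma-n)^2v^*/n\le4C_1^2\log n .$$
By (14), a match occurs at step $\sigma$ when $K_0$ is large. ∎

Under $\mathcal H_\theta$, apply Lemma 3 with $Y=T_\theta$. A round ends without a decision with probability at most $n^{-2}$, and its expected duration is at most $n-1+2n\cdot n^{-2}$. The rounds are i.i.d., so for $n\ge3$,
$$\mathbb E_\theta[\tau]\le\frac{n-1+2/n}{1-n^{-2}}\le n.$$
This proves (1).

#### 2) Error Probability

*Lemma 4:* Let $y_1,\dots,y_m$ be i.i.d. with mean one and values in $[1/A,A]$. Denote their empirical mean and variance by $\bar y$ and $\hat v_y$. If $|t|\le1/(4A^2)$, then
$$\mathbb E\exp\big(tm\log\bar y-4A^2t^2m\hat v_y\big)\le2 .$$

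*Proof:* Let $\mu=2At$, so that $|\mu(y_i-1)|\le\frac12$. If $t\log\bar y\le0$, the exponential is at most $1$. Otherwise, $x=\mu(\bar y-1)$ lies in $(0,\frac12]$. Using $\log(1+x')\ge x'-x'^2$ for $|x'|\le\frac12$, and $|\log\bar y|\le A|\bar y-1|$, we get
$$\frac1m\sum_i\log\big(1+\mu(y_i-1)\big)\ge x-x^2-\mu^2\hat v_y\ge\frac x2-\mu^2\hat v_y\ge t\log\bar y-4A^2t^2\hat v_y .$$
In both cases the exponential is at most $1+\prod_i(1+\mu(y_i-1))$, which has mean $2$. ∎

*Lemma 5:* Let $Y=T_{1-\theta}$ and $Z=T_\theta$. For all $f\in\mathcal D$ and $|k-n|\le\rho n$,
$$\mathbb E_\theta\big[e^{W_k(f)}\big]\le2e^{B-nR_\theta(f)} .$$

*Proof:* Let $\mu_X=P_\theta e^{\gamma f}$ and $\mu_Y=P_{1-\theta}e^{-\bar\gamma f}$. Let $\tilde{\mathbb E}$ denote expectation when the marginal of $X$ is tilted to $e^{\gamma f}P_\theta/\mu_X$, that of $Y$ is tilted to $e^{-\bar\gamma f}P_{1-\theta}/\mu_Y$, and that of $Z$ remains $P_\theta$.

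The variable $F=W_k(f)-S_k(f)-(k-n)R_\theta(f)$ depends only on the first $m$ samples of each sequence. Hence
$$\mathbb E_\theta\big[e^{W_k(f)}\big]=\mu_X^k\,\mu_Y^{\lfloor\alpha k\rfloor}\,e^{(k-n)R_\theta(f)}\,\tilde{\mathbb E}[e^F]\le e^{B-nR_\theta(f)}\,\tilde{\mathbb E}[e^F].$$
It suffices to show that $\tilde{\mathbb E}[e^F]\le2$.

Let $A=e^{2B}$, $y_i=\mu_Xe^{-\gamma f(X_i)}$ and $y_i'=\mu_Ye^{\bar\gamma f(Y_i)}$. Under the tilted law, these variables have mean one and lie in $[1/A,A]$. Moreover,
$$\hat R(f)-R_\theta(f)=\log\bar y+\alpha\log\bar y',\qquad\hat v_y+\hat v_{y'}\le A^2\hat v(f).$$
Let $F_1$ and $F_2$ be the exponents in Lemma 4 for $y$ with $t=3(k-n)/m$ and for $y'$ with $t=3\alpha(k-n)/m$. Both values of $t$ are admissible for small $\rho$. Since $\kappa=12(1+\alpha)^2A^4$,
$$F\le\tfrac13\big(F_1+F_2+\Gamma(f)\big).$$

To handle $\Gamma$, put
$$\psi_g(x,z)=\frac{e^{\gamma g(x)}}{e^{\gamma g(x)}+e^{\gamma g(z)}},$$
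so that $e^{\Lambda(g)}=\prod_{i\le m}\psi_g(X_i,Z_i)$. For every fixed bounded $g$,
$$\tilde{\mathbb E}\Big[\frac{\psi_g(X_1,Z_1)}{\psi_f(X_1,Z_1)}\Big]=\frac1{\mu_X}\iint\psi_g(x,z)\big(e^{\gamma f(x)}+e^{\gamma f(z)}\big)\,dP_\theta(x)\,dP_\theta(z)=1 .$$
The last equality follows by exchanging $x$ and $z$ and using $\psi_g(x,z)+\psi_g(z,x)=1$. Bounding the supremum in $\Gamma$ by a sum yields $\tilde{\mathbb E}[e^{\Gamma(f)}]\le\sum_ge^{-L(g)}\le1$. By convexity of the exponential, $\tilde{\mathbb E}[e^F]\le(2+2+1)/3\le2$. ∎

Fix $f\in\mathcal D$. A wrong decision in a round requires $W_k(f)\ge-K_0\ell(f)$, with $Y=T_{1-\theta}$, at one of at most $2n$ steps. Markov's inequality, Lemma 5 and a sum over rounds give
$$\pi_\theta\le\frac{4ne^B}{1-n^{-2}}\exp\big(-nR_\theta(f)+K_0\ell(f)\big).$$
This proves (4) for $n\ge n_0$. For $2\le n<n_0$, the bound (4) holds trivially once $K\ge2Bn_0/\log2$, because $R_\theta(f)\le2B$. Theorem 1 follows. ∎

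#### 3) Error Exponents and Redundancy

For Corollary 1, let $B_n\to\infty$ so slowly that $K(\alpha,B_n)\le\log n$ for large $n$. Run SDMT with the dictionary $\{f\in\mathcal D_\infty:\|f\|_\infty\le B_n\}$. Each fixed $f\in\mathcal D_\infty$ eventually belongs to it, so (4) gives $e_\theta\ge R_\theta(f)$. Proposition 1(i) then gives $e_\theta\ge R_\theta^*$.

For Theorem 2, note that $\mathcal B_s=-\mathcal B_s$. Thus (4) and Proposition 1(ii)–(iii) give, uniformly over $\mathcal C_s$,
$$r\le C\big(n\epsilon^2+\epsilon^{-d/s}+\log n\big).$$
Take $\epsilon=n^{-s/(2s+d)}$.

For Remark 3, merge $\mathcal D_\infty$ with the dictionaries $\mathcal D_B$, $B\in\mathbb N$, increasing their code lengths by $1$ and by $B$, respectively. Keep the functions bounded by $B_n$. The resulting family achieves the exponents in Corollary 1. On every Hölder class it has redundancy $O\big((1+K(\alpha,B_n))\,n^{d/(2s+d)}\big)$, and $B_n$ may grow as slowly as desired. ∎

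### C. Achievability with Error-Probability Universality

#### 1) Error-Probability Universality

Under $\mathcal H_\theta$, both $X$ and $T_\theta$ have marginal $P=P_\theta$. Since $\bar\gamma Pa_f+\gamma Pb_f=1$, the weighted AM–GM inequality gives $(Pa_f)(Pb_f)^\alpha\le1$. Also $Pb_f\le1/\gamma$, so $(Pa_f)^k(Pb_f)^{N_k}\le1/\gamma$.

It follows that $\gamma e^{\Sigma_{\theta,k}(f)}$ is dominated by the mean-one martingale $e^{\Sigma_{\theta,k}(f)}(Pa_f)^{-k}(Pb_f)^{-N_k}$. By Ville's maximal inequality, $\Sigma_{\theta,k}(f)$ ever reaches its threshold with probability at most $\beta e^{-L(f)}$. Summing over $f$ proves (2).

#### 2) Error Exponents and Redundancy

Fix $f$ with $G_\theta(f)>0$. Let $\sigma\ge\tau$ be the first time at which $\Sigma_{1-\theta,k}(f)$ reaches its threshold. The increments of this process are at most $C_0=\log(1+\alpha)+(1+\alpha)\log(1/\gamma)$.

Since $G_\theta(f)>0$ and $a_f\le1+\alpha$, we have $P_{1-\theta}\log b_f\ge-\alpha^{-1}\log(1+\alpha)\ge-1$. Rounding $\alpha k$ up to $N_k$ therefore lowers the mean of the process by at most $1$. Optional stopping gives
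$$G_\theta(f)\,\mathbb E_\theta[\sigma\wedge k]-1\le\mathbb E_\theta\big[\Sigma_{1-\theta,\sigma\wedge k}(f)\big]\le\log\frac1{\gamma\beta}+L(f)+C_0 .$$
Letting $k\to\infty$ proves part (i). Proposition 1(i) then gives achievability in part (ii).

For part (iii), use $\mathcal D_\infty\cup\mathcal D_B$ with all code lengths increased by $\log2$. On $\mathcal C_s$, Pinsker's inequality gives $G_\theta^*\ge2\gamma^2\Delta^2$. For small $\epsilon$, part (i) and Proposition 1 therefore yield
$$\tilde r\le C\big(\epsilon^2\log(1/\beta)+\epsilon^{-d/s}\big),$$
where $C$ may also depend on $\Delta$. Take $\epsilon=(\log(1/\beta))^{-s/(2s+d)}$. ∎

### D. Benefit of a Fluctuating Stopping Time

Let $P_0\neq P_1$ have a bounded log-likelihood ratio, and let $V$ have density proportional to $p_0^{\bar\gamma}p_1^\gamma$. Let $\mathbb Q$ be the law under $\mathcal H_1$ with the pair $(P_0,V)$. For the families in Remark 2, the event $\mathcal E_n=\{\tau\le n,\delta=1\}\in\mathcal F_n$ satisfies $\mathbb Q(\mathcal E_n)\to1$. For STMT, this follows from [5, Appendix B].

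By (7), the log-likelihood ratio of $\mathbb Q$ to $\mathbb P_0$ on $\mathcal F_n$ equals $nR_0^*+\xi_n+O(1)$, where $\xi_n$ is a centered sum. Under $\mathbb Q$, $\xi_n/\sqrt n$ converges to a centered normal law. Its variance is positive because $\log\frac{dV}{dP_0}$ is not $V$-a.s. constant. For every fixed $x>0$,
$$\pi_0\ge e^{-nR_0^*+x\sqrt n-O(1)}\ \mathbb Q\big(\mathcal E_n\cap\{\xi_n\le-x\sqrt n\}\big),$$
and the last factor has a positive limit. Hence $\liminf_n r/\sqrt n\ge x$ for every $x$. ∎

### E. Converse

#### 1) Proof of Lemma 1

All expectations are under $\mathbb Q$. Let $\sigma=\tau\wedge2n$ and $\mathcal A=\mathcal E\cap\{\tau\le2n\}\in\mathcal F_\sigma$. Put $\nu=\mathbb Q\{\tau>2n\}$, which is at most $\frac12$ by Markov's inequality. Then $\mathbb Q(\mathcal A^c)\le\nu+1/n$ and $\mathbb Q(\mathcal A)\ge\frac14$.

We have $\mathbb E[\sigma-n]\le0$. Also, $\sigma-n=n$ on $\{\tau>2n\}$, and $\sigma-n\ge-n$ on the rest of $\mathcal A^c$, which has probability at most $1/n$. Hence
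$$\mathbb E[(\sigma-n)\mathbb 1_{\mathcal A}]\le1-n\nu .$$
Since $\mathbb E[\xi_\sigma]=0$ and $\mathbb E[\xi_\sigma^2]\le2nb^2$, the Cauchy–Schwarz and AM–GM inequalities give
$$\mathbb E[\xi_\sigma\mathbb 1_{\mathcal A}]=-\mathbb E[\xi_\sigma\mathbb 1_{\mathcal A^c}]\le b\sqrt{2(n\nu+1)}\le I(n\nu+1)+\frac{b^2}{2I}.$$
When $I$ times the first bound is added to the second, the terms in $n\nu$ cancel. Finally, $\mathbb P(\mathcal E)\ge\mathbb E[\mathbb 1_{\mathcal A}\,e^{-\sigma I-\xi_\sigma-\zeta_\sigma}]$. Jensen's inequality, applied conditionally on $\mathcal A$, yields
$$-\log\mathbb P(\mathcal E)\le\log4+nI+4\Big(2I+\frac{b^2}{2I}+z\Big).\qquad∎$$

#### 2) Proof of Lemma 2

Partition $[0,1]^d$ into $J$ cubes of side $1/j$. Fix a nonzero smooth bump function with values in $[0,1]$ and compact support in $(0,1)^d$. In the $l$-th cube, place four disjointly supported copies of it, each dilated to a cube of side $1/(4j)$.

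Some linear combination $\varphi_l$ of these four copies, with largest coefficient of modulus one, satisfies the three linear conditions
$$P_1\varphi_l=0,\qquad V\varphi_l=0,\qquad P_1\Big(\varphi_l\log\frac{dP_1}{dM}\Big)=0 .\tag{15}$$
Put $\varphi_\omega=\sum_l\omega_l\varphi_l$. Its derivatives of order $i\le\lceil s\rceil$ are bounded by $Cj^i$, which gives $\|\varphi_\omega\|_s\le Cj^s$. Under each of $P_0$, $P_1$ and $V$, the mean of $\varphi_l^2$ lies between $c/J$ and $C/J$.

(a) For $|x|\le\frac12$, we have $(1+x)^\gamma\le1+\gamma x-cx^2$. By (15),
$$\mathrm D_\gamma(P_\omega\|P_0)-R=-(1+\alpha)\log V\big[(1+\epsilon\varphi_\omega)^\gamma\big]\ge c\epsilon^2 .$$

Next, $\mathrm{GJS}(Q,P_0,\alpha)$ is the integral of a function of the density $y$ of $Q$. The first derivative of this function is $\alpha\log\frac{y}{\bar\gamma+\gamma y}$. The second is $\frac{\alpha\bar\gamma}{y(\bar\gamma+\gamma y)}$, which is at least $c$ on the relevant range. Expand around the density of $P_1$. The linear term integrates to zero by (15), and the quadratic term contributes at least $c\epsilon^2$. The last claim of (a) also follows from (15).

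(b) The martingale property follows from (15). With $\omega,\omega'$ independent and uniform,
$$\mathbb E_{P_1}[\Xi_N^2]=\mathbb E\Big[\Big(1+\epsilon^2\sum_l\omega_l\omega_l'\,P_1\varphi_l^2\Big)^N\Big]\le\prod_l\cosh\big(N\epsilon^2P_1\varphi_l^2\big)\le e^{CN^2\epsilon^4/J}.$$

For the other bound, disjointness of the supports gives $\Xi_N=\prod_l\Xi_{l,N}$, where
$$\Xi_{l,N}=\frac12\prod_{i\le N}(1+z_i)+\frac12\prod_{i\le N}(1-z_i),\qquad z_i=\epsilon\varphi_l(T_{1,i}).$$
We have $\mathbb E_V[\Xi_{l,N}]=1$, and $\Xi_{l,N}\ge\prod_i(1-z_i^2)^{1/2}$ by the AM–GM inequality. Since $x-1-\log x\le(x-1)^2/x$ for $x>0$,
$$-\mathbb E_V[\log\Xi_{l,N}]\le H(N):=\mathbb E_V\Big[(\Xi_{l,N}-1)^2\prod_{i\le N}(1-z_i^2)^{-1/2}\Big].$$

Expanding the square and using independence gives $H(N)=\sum_{a=1}^6c_ax_a^N$ with numerical coefficients $c_a$. Each $x_a$ has the form
$$\mathbb E_V\big[(1+z_1)^i(1-z_1)^{i'}(1-z_1^2)^{-1/2}\big],\qquad i,i'\ge0,\quad i+i'\le2.$$
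Since $\mathbb E_V[z_1]=0$, we have $|x_a-1|\le C\epsilon^2/J$. For $N\epsilon^2\le J$, it follows that
$$x_a^N=1+N(x_a-1)+O(N^2\epsilon^4/J^2).$$
Now $\Xi_{l,0}=\Xi_{l,1}=1$, so $H(0)=H(1)=0$. This means $\sum_ac_a=\sum_ac_a(x_a-1)=0$, and hence $H(N)\le CN^2\epsilon^4/J^2$. Summing over the $J$ cubes completes the proof. ∎
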